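# Cycling and Finite Length of Adaptive Smoothing Iterates for Definable Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo gradient algorithm of Polak, Royset, and Womersley raises the precision $p$ of an exponential smoothing whenever the squared gradient norm is at most a tolerance $\tau(p)$. Its bounded runs are known to have a stationary accumulation point. We show that, for the tolerances used by these authors, this cannot be improved to convergence. For every constant tolerance and every choice of the other parameters, there are eight $C^2$ semialgebraic functions of five variables on which the iterates stay bounded and sweep a segment forever, from an open set of initial points. For $\tau(p)=100/p^2$, the same holds with functions that also involve a logarithm.

We then classify the tolerances $\tau(p)=\tau_0p^{-\kappa}$. All bounded runs, on all $C^2$ problems definable in an o-minimal expansion of the real exponential field, have finite length if and only if $2<\kappa<4$. Convergence itself can fail when $\kappa\le2$ and when $\kappa\ge6$.

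**Key Words.** Finite minimax, exponential smoothing, feedback precision adjustment, Armijo rule, o-minimal structures, counterexamples.

## 1. Introduction

We consider the finite minimax problem

$$(\mathrm P)\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\tag{1}$$

where $Q\triangleq\{1,\dots,q\}$ and the $f^j$ are smooth, but not necessarily convex. A well-established approach (Refs. 1–4) replaces $\psi$ by

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}\exp(pf^j(x))\tag{2}$$

and drives $p$ to infinity. Polak, Royset, and Womersley (Ref. 1) take Armijo gradient steps on $\psi_{p_i}$ and raise $p_i$ when

$$\|\nabla\psi_{p_i}(x_i)\|^2\le\tau(p_i).\tag{3}$$

We call their method the PRW algorithm. They prove that every bounded run has a stationary accumulation point, and they compute with $\tau(p)=10^{-4}$ and $\tau(p)=100/p^2$. Later analyses of smoothing methods for nonconvex problems, such as Refs. 4–6, also deal with accumulation points.

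It is natural to expect more when the $f^j$ are semialgebraic or, more generally, definable in an o-minimal structure. Bounded gradient trajectories and descent sequences of one smooth definable function have finite length (Refs. 7–9). The nonconvergent examples in Refs. 9–10 are not definable. Lai and Song (Ref. 11) prove convergence of bounded subgradient sequences with stepsizes of order $1/i$ in polynomially bounded structures. With a vanishing smoothing parameter, convergence is known for continuous-time dynamics on convex problems (Ref. 12). Closest to our question, Tao (Ref. 13) proves whole-sequence convergence of variable-smoothing splitting methods under a Kurdyka–Łojasiewicz assumption and conditions on the smoothing schedule. To our knowledge, convergence of the iterates on definable problems has been neither proved nor disproved for the PRW algorithm.

In this paper, we obtain the following picture for $\tau(p)=\tau_0p^{-\kappa}$. It concerns bounded runs on $C^2$ definable problems and holds for every choice of the remaining parameters.

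| Exponent | Behavior of bounded runs | Theorem |
|---|---|---|
| $\kappa<2$ | may fail to converge, with semialgebraic data | 4.1 |
| $\kappa=2$ | may fail to converge, with data involving a logarithm | 4.1 |
| $2<\kappa<4$ | have finite length and a stationary limit | 3.1 |
| $\kappa\ge4$ | may have infinite length, with semialgebraic data | 4.2 |
| $\kappa\ge6$ | may fail to converge, with semialgebraic data | 4.2 |

Our main construction is the one for $\kappa\le2$. There, (3) holds at every late iteration, so the precision grows linearly, and the cycling is produced by the line search. In a thin region, the Armijo rule shortens the steps so much that the iterate almost stops. Meanwhile $p$ keeps growing, and a ridge of $\psi_p$ passes underneath the iterate. When it is released, the iterate descends along a loop that returns it to the same region.

Several ideas are borrowed. The use of an extremal definable curve comes from Kurdyka (Ref. 8) and, for moving sets, from Daniilidis and Drusvyatskiy (Ref. 14). Rescaled function values serve as control functions in Ref. 15. Our loop is a relaxation oscillation, and the persistence of short steps is akin to the zigzagging studied by Akaike (Ref. 16).

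Section 2 collects estimates for $\psi_p$. Section 3 states the algorithm and proves the positive result. Section 4 contains the counterexamples, and the Appendix treats the start-up phase of the algorithm.

## 2. Smooth Approximations

**Assumption 2.1.** The functions $f^j$, $j\in Q$, are twice continuously differentiable and definable in one o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$.

By Wilkie's theorem (Ref. 17), this covers all $C^2$ functions built from semialgebraic functions, $\exp$, and $\log$. Under Assumption 2.1, the map $(x,p)\mapsto\psi_p(x)$ and all real powers of $p$ are definable. We have

$$\nabla\psi_p(x)=\sum_{j\in Q}\mu_p^j(x)\nabla f^j(x),\qquad \mu_p^j(x)\triangleq\exp\big(p[f^j(x)-\psi_p(x)]\big).\tag{4}$$

**Lemma 2.1.** Suppose that Assumption 2.1 holds, and let $X$ be a closed ball. There is a $C<\infty$ such that, for all $x\in X$ and $p\ge1$,

$$|\partial_p\psi_p(x)|\le Cp^{-2},\qquad|\partial_p^2\psi_p(x)|\le Cp^{-3}.\tag{5}$$

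If also $x'=x-\lambda\nabla\psi_p(x)\in X$, with $\lambda\in[0,1]$ and $\psi_p(x')\le\psi_p(x)$, then

$$|\partial_p\psi_p(x')-\partial_p\psi_p(x)|\le Cp^{-3/2}\|\nabla\psi_p(x)\|.\tag{6}$$

**Proof.** Let $\mu=\mu_p(x)$, $\nu=\mu_p(x')$, and $\operatorname{Ent}(\mu)=-\sum_j\mu^j\log\mu^j$. Differentiation gives

$$\partial_p\psi_p(x)=-\operatorname{Ent}(\mu)/p^2,\qquad\partial_p^2\psi_p(x)=\big[2\operatorname{Ent}(\mu)+\operatorname{Var}_\mu(\log\mu)\big]/p^3.$$

Both numerators are bounded on the simplex, which proves (5).

Next, the inequality $-\log t\ge2(1-\sqrt t)$ and Taylor's formula for the $f^j$ give

$$\begin{aligned}\sum_j\big(\sqrt{\mu^j}-\sqrt{\nu^j}\big)^2&\le\sum_j\mu^j\log(\mu^j/\nu^j)\\&=p\Big[\psi_p(x')-\psi_p(x)-\sum_j\mu^j\big(f^j(x')-f^j(x)\big)\Big]\le Cp\|\nabla\psi_p(x)\|^2.\end{aligned}$$

Since $t\mapsto t^2\log t^2$ is Lipschitz on $[0,1]$, (6) follows. □

We use the following standard facts (Ref. 18).

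- **(D1)** Sets and maps described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable real function on a half-line $(p_0,\infty)$ is eventually $C^2$ and monotone.
- **(D3)** For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain splits into a uniformly bounded number of points and open intervals, with the map being $C^1$ and having monotone coordinates on each interval.

Applying (D2) to $v(p)$ and $pv'(p)$ shows that

$$v\text{ bounded and definable}\ \Longrightarrow\ \int^\infty|v'(p)|\,dp<\infty\ \text{ and }\ v'(p)=o(1/p).\tag{7}$$

## 3. Algorithm and Finite Length

After a start-up phase, the PRW algorithm takes the following form.

**Algorithm 3.1.** Final Stage of the PRW Algorithm.

*Parameters.* $\alpha,\beta\in(0,1)$, $\gamma>0$, $\tau:(0,\infty)\to(0,\infty)$.

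*Data.* $x_0\in\mathbb R^n$, $p_0>0$.

*Step 0.* Set $i=0$.

*Step 1.* Set $g_i=\nabla\psi_{p_i}(x_i)$. Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi_{p_i}(x_i-\lambda g_i)-\psi_{p_i}(x_i)\le-\alpha\lambda\|g_i\|^2.\tag{8}$$

*Step 2.* Set $x_{i+1}=x_i-\lambda_ig_i$.

*Step 3.* Set $p_{i+1}=p_i+\gamma$ if (3) holds, and $p_{i+1}=p_i$ otherwise. Increase $i$ by one and go to Step 1.

The start-up phase (Ref. 1, Subroutine 3.1) has further parameters $\hat p>0$ and $\epsilon_b(\cdot)\ge\epsilon_a(\cdot)\ge\tau(\cdot)$. When (3) holds for the $(k+1)$st time, it finds a $p^*$ with

$$\epsilon_a(p_i)\le\|\nabla\psi_{p^*}(x_i)\|^2\le\epsilon_b(p_i).$$

If $p^*\le\hat p$, it sets $p_{i+1}=\max\{p^*,p_i+1\}$. Otherwise, it sets $\gamma=\max\{2,(\hat p+2)/(k+1)\}$ and $p_{i+1}=\gamma(k+2)$, and continues as Algorithm 3.1. Thus, every infinite run has a tail generated by Algorithm 3.1, with $\gamma=1$ if the switch never occurs.

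In the rest of this section, Assumption 2.1 holds, $X$ is a closed ball, and $\tau(p)=\tau_0p^{-\kappa}$ with $0\le\kappa<4$. Let

$$\delta(p)\triangleq\sqrt{\tau(p)},\qquad\Gamma(p)\triangleq\{x\in X\mid\|\nabla\psi_p(x)\|\le\delta(p)\}.$$

**Lemma 3.1.** Suppose that $\Gamma(p)\neq\emptyset$ for arbitrarily large $p$. Then there are a constant $C_0$ and definable curves $\xi_l(p)\in\Gamma(p)$, $l=1,\dots,m$, defined for large $p$, such that the functions

$$v_l(p)\triangleq\psi_p(\xi_l(p)),\qquad N_l(x,p)\triangleq[\psi_p(x)-v_l(p)]/\delta(p)\tag{9}$$

have the following properties:

(i) For large $p$, each $x\in\Gamma(p)$ satisfies $|N_l(x,p)|\le C_0$ for some $l$.

(ii) $[v_{l+1}(p)-v_l(p)]/\delta(p)\to+\infty$ for $l<m$.

**Proof.** By o-minimality, $\Gamma(p)\ne\emptyset$ for all large $p$. Let $V(p)=\psi_p(\Gamma(p))$, a compact set. For $v\in V(p)$, select definably a point $\xi(v,p)\in\Gamma(p)$ at which $\psi_p$ equals $v$, and apply (D3) to the maps $\xi(\cdot,p)$. On each resulting interval,

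$$1=\langle\nabla\psi_p(\xi),\partial_v\xi\rangle\le\delta(p)\|\partial_v\xi\|.$$

Hence, the interval has length at most $n\,\delta(p)\operatorname{diam}X$. So $V(p)$ has a bounded number of components, each of length $O(\delta(p))$.

This number is eventually constant, and the left endpoints of the components are definable in $p$. By (D2), the difference of two endpoints, divided by $\delta(p)$, has a limit in $[-\infty,\infty]$. Call two endpoints equivalent when this limit is finite. Keep one from each class, list them increasingly as $v_1,\dots,v_m$, and put $\xi_l(p)=\xi(v_l(p),p)$. □

**Lemma 3.2.** In the setting of Lemma 3.1, there is a function $\omega\ge0$, defined for large $p$ and summable along increasing arithmetic progressions, with the following property. If $x\in\Gamma(p)$, $|N_l(x,p)|\le C_0$, and $x'$ is as in Lemma 2.1, then

$$N_l(x',p+\gamma)\le N_l(x,p)+\omega(p).\tag{10}$$

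**Proof.** It suffices to treat one index $l$, which we omit. Let $\omega_1(p)$ be the maximum of $|\partial_pN(x,p)|$ over the nonempty compact set $\{x\in\Gamma(p)\mid|N(x,p)|\le C_0\}$. Let $\bar x(p)$ be a definable maximizer. Since $\|\nabla_xN\|\le1$ on $\Gamma(p)$, the chain rule gives

$$\omega_1(p)\le\Big|\frac d{dp}N(\bar x(p),p)\Big|+\|\bar x'(p)\|.$$

By (7), $\omega_1$ is integrable at infinity. It is eventually monotone, and hence summable along arithmetic progressions.

By (5), (7), and (9), $v'=O(p^{-2}+\delta/p)=O(p^{-r})$, where $r=\min\{2,1+\kappa/2\}$. Applying (7) to $p^rv'$ gives $v''=O(p^{-3}+\delta p^{-2})$. Taylor's formula and Lemma 2.1 now yield

$$\psi_{p+\gamma}(x')-v(p+\gamma)\le\psi_p(x)-v(p)+\gamma[\partial_p\psi_p(x)-v'(p)]+O(p^{-3}+\delta p^{-3/2}).$$

The explicit terms on the right equal $(\delta+\gamma\delta')N+\gamma\delta\,\partial_pN$, evaluated at $(x,p)$. Moreover, $\delta+\gamma\delta'=\delta(p+\gamma)+O(\delta p^{-2})$. Dividing by $\delta(p+\gamma)$ gives (10) with

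$$\omega(p)=C\big[\omega_1(p)+p^{-3/2}+p^{-3}/\delta(p)\big].$$

The last term is summable because $\kappa<4$. □

**Theorem 3.1.** Suppose that Assumption 2.1 holds and that $\tau(p)=\tau_0p^{-\kappa}$ with $2<\kappa<4$. Then every bounded sequence generated by the PRW algorithm satisfies $\sum_i\|x_{i+1}-x_i\|<\infty$, and its limit $\hat x$ satisfies $0\in\partial\psi(\hat x)$.

**Proof.** We may assume that the sequence is generated by Algorithm 3.1 and lies in $X$. For fixed $p$, the Armijo stepsizes are bounded away from zero on $X$. Each iteration at which (3) fails therefore lowers $\psi_p$ by at least a fixed amount. Hence, for each $P_k=p_0+k\gamma$, test (3) is passed at some iterate $a_k\in\Gamma(P_k)$.

For large $k$, choose $l(k)$ with $|N_{l(k)}(a_k,P_k)|\le C_0$. Let $L_k$ be the total length of the steps at precision $P_k$ for which (3) fails. By (8), these steps lower $\psi_{P_k}$ by at least $\alpha\delta(P_k)L_k$. Lemma 3.2 gives

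$$N_{l(k)}(a_{k+1},P_{k+1})+\alpha L_{k+1}\le N_{l(k)}(a_k,P_k)+\omega(P_k).\tag{11}$$

The right side is bounded, so Lemma 3.1(ii) forces $l(k+1)\le l(k)$ for large $k$. Thus, $l(k)$ is eventually constant, and summing (11) gives $\sum_kL_k<\infty$.

The step taken from $a_k$ has length at most $\delta(P_k)$, which is summable because $\kappa>2$. So the sequence has finite length and a limit $\hat x$.

Finally, every accumulation point of $\mu_{P_k}(a_k)$ is a probability vector supported on the indices active at $\hat x$. Since $\nabla\psi_{P_k}(a_k)\to0$, (4) gives $0\in\partial\psi(\hat x)$. □

**Remark 3.1.** The summability of $\delta(P_k)$ was used only for the steps taken when (3) holds. If these steps are omitted, i.e., $x_{i+1}=x_i$ whenever the precision is raised, the same proof gives the theorem for all $0<\kappa<4$.

## 4. Counterexamples

Both constructions contain a variable $c$ that records the current precision. The smoothing of the two functions $c^4(\pm1-1/2)$ is $\Lambda(pc^4)/p$, where

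$$\Lambda(u)\triangleq\log(2\cosh u)-u/2,\qquad u_*\triangleq\operatorname{artanh}(1/2),\qquad\bar c(p)\triangleq(u_*/p)^{1/4}.\tag{12}$$

Here, $u_*\approx0.55$, $\Lambda'(u_*)=0$, and $\Lambda''(u_*)=3/4$. Minimization keeps $c$ near $\bar c(p)$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

### 4.1. A Planar Loop

In the box $\mathcal B\triangleq[-6,3]\times[0,14]$, with coordinates $(\Theta,Y)$, define four zones:

$$\begin{aligned}
Z_\rightarrow&=\{\Theta\le-5\}\cup\{\Theta\le1,\ Y\le4\}\cup\{0\le\Theta\le1,\ Y\le9\},\\
Z_\leftarrow&=\{\Theta\ge2\}\cup\{\Theta\ge-4,\ Y\ge10\}\cup\{-4\le\Theta\le-1,\ Y\ge5\},\\
Z_\uparrow&=\{Y\le1\}\cup\{\Theta\ge-2,\ 7\le Y\le12\},\\
Z_\downarrow&=\{Y\ge13\}\cup\{2\le Y\le6\}\cup\{\Theta\le-3,\ Y\ge2\}.
\end{aligned}$$

A point is *near* a zone if its distance from the zone in the maximum norm is at most $1/4$.

**Lemma 4.1.** There is a polynomial $\Phi(\Theta,Y)$ such that $\Phi_\Theta<-1$ near $Z_\rightarrow$, $\Phi_\Theta>1$ near $Z_\leftarrow$, $\Phi_Y<-1$ near $Z_\uparrow$, and $\Phi_Y>1$ near $Z_\downarrow$.

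**Proof.** The zones $Z_\rightarrow$ and $Z_\leftarrow$ are at distance one. Let $\Phi_0$ be a smooth $\Theta$-antiderivative of a smooth function equal to $-2$ near the first and to $2$ near the second. Choose smooth functions $V,W,J$ as follows:

- $V'=-1$ for $Y\le5/4$, and $V'=1$ for $Y\ge7/4$.
- $W\ge0$ is supported in $[25/4,51/4]$, and $W'=-2$ on $[27/4,49/4]$.
- $J$ is nondecreasing, with $J=0$ for $\Theta\le-11/4$ and $J=1$ for $\Theta\ge-9/4$.

The $Y$-derivative of $V(Y)+J(\Theta)W(Y)$ is $-1$ near $Z_\uparrow$ and $1$ near $Z_\downarrow$. Its $\Theta$-derivative is nonnegative and supported in $Z_\leftarrow$. For large $M$, the function $\Phi_0+M(V+JW)$ therefore satisfies all four inequalities. A sufficiently close $C^1$ polynomial approximation on a compact neighborhood of $\mathcal B$ does so as well. □

Consider a step $(\Delta\Theta,\Delta Y)$ from a point of $\mathcal B$, and a *speed* $v>0$. The step is *guided* if $|\Delta\Theta|,|\Delta Y|\le0.01$ and

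$$\Delta\Theta>0\text{ on }Z_\rightarrow,\qquad\Delta\Theta<0\text{ on }Z_\leftarrow,\qquad\Delta Y\ge v+100|\Delta\Theta|\text{ on }Z_\uparrow.$$

It is *free* if, in addition,

$$|\Delta\Theta|\ge v\text{ on }Z_\rightarrow\cup Z_\leftarrow,\qquad-\Delta Y\ge v+100|\Delta\Theta|\text{ on }Z_\downarrow.$$

It is *admissible* if it is free, or if it is guided and starts in $\{\Theta>0,\ Y<11\}$. By inspection of the zones, an admissible step ends in $\mathcal B$, and a free step preserves the inequality $Y\le3$.

**Lemma 4.2.** Consider a sequence of admissible steps whose speeds have infinite sum, starting with $\Theta>0$ and $8\le Y\le11$. The sequence reaches $\Theta<-3/2$, and later steps from $\{\Theta\le0\}$ into $\{\Theta>0,\ Y\le3\}$. Every point before this arrival lies in one of the four zones.

**Proof.** There are five consecutive phases. Each one ends because the speeds have infinite sum.

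1. While $Y<11$, the point lies in $Z_\uparrow$. So $Y$ rises, and $\Theta$ changes by less than $0.04$ in total.
2. While $\Theta\ge-3/2$, the zone $Z_\uparrow$ keeps $Y\ge11$. The point lies in $Z_\leftarrow$ and the steps are free, so $\Theta$ falls below $-3/2$.
3. While $Y>6$, the zone $Z_\leftarrow$ keeps $\Theta<-3/2$, and the point lies in $Z_\leftarrow\cup Z_\downarrow$. If this phase did not end, we would eventually have $\Theta\le-3$ forever, and then $Y\to-\infty$.
4. While $Y>3$, the point lies in $Z_\downarrow$. So $Y$ falls, and $\Theta$ changes by less than $0.04$.
5. While $\Theta\le0$, the steps are free, $Y\le3$, and the point lies in $Z_\rightarrow$. So $\Theta$ becomes positive. □

To close the loop, $Y$ must be lifted from $3$ to $8$, which descent on $\Phi$ cannot do. The next two subsections obtain this lift from the growth of $p$.

### 4.2. Loose Tolerances

Fix $\alpha,\beta,\gamma$, and suppose that $\liminf_{p\to\infty}p^\kappa\tau(p)>0$ for some $\kappa\le2$. Choose a rational $a\in(0,1/100]$, with $3a<2-\kappa$ if $\kappa<2$. For small $c>0$, let

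$$(\ell(c),w(c))\triangleq\begin{cases}(c^a,\ 1),&\kappa<2,\\(|\log c|^{-a},\ |\log c|^{-1}),&\kappa=2.\end{cases}$$

In both cases, $c^a\le\ell(c)\to0$ as $c\to0$. Let $\chi:\mathbb R\to[0,1]$ be $C^2$ and piecewise polynomial, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/4,\infty)$.

The variable is $x=(\theta,y,c,z)\in\mathbb R^5$, with $z=(z^{(1)},z^{(2)})$. For a small $\varepsilon>0$, put

$$\tilde Y=y/\ell(c)-1,\qquad t=\theta/y^3,\qquad s_j=t-(2j-1),\quad j=1,2,$$

and

$$\begin{aligned}
U&=\varepsilon c^4w(c)\,\Phi(\theta,\tilde Y),\\
\sigma&=\varepsilon c^2\Big[1+y^{-2}\chi(10-\tilde Y)\sum_{j=1}^2\beta^{j/4}\,\chi(1+s_jc^{-1/4})\,\chi(1-s_j)\Big],\\
b&=c^8\sum_{j=1}^2\chi(1-s_j)\big((s_j)_+^3,\ (s_j)_+^4\big)\in\mathbb R^2,
\end{aligned}\tag{13}$$

where $(s)_+=\max\{s,0\}$. The eight functions of the problem, one for each choice of signs, are

$$U+c^4(\pm1-1/2)-\langle b,z\rangle+\sigma\,(\pm z^{(1)}\pm z^{(2)}).\tag{14}$$

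We call the regions $0\le s_j\le1/2$, with $\tilde Y\le9$, the two *stations*. In a station, $\psi_p$ has large curvature in $z$, and $b$ moves $z$ away from zero. Two stations are needed because, in one of them, an Armijo step might return $z$ exactly to zero.

Formula (14) is used on

$$\Omega=\{0<c<c_0,\ -1/2<\tilde Y<15,\ \|z\|<c\},$$

with $c_0$ small. For bounded $\theta$, each differentiation of (13) costs at most a factor $O(1/c)$. Thus, for $k\le2$,

$$D^kU=O(\varepsilon c^{4-k}),\qquad D^k\sigma=O(c^{2-k}\ell^{-2}),\qquad D^kb=O(c^{8-k}).\tag{15}$$

Multiply (14) by a $C^2$ semialgebraic cutoff in $(c,\tilde Y,z/c)$ that equals one on $\Omega$ and vanishes unless $c<2c_0$, $-3/4<\tilde Y<16$, and $\|z\|<2c$. The derivatives of order $k\le2$ of the product are $O(c^{3-k}\ell^{-2})$, and so tend to zero with $c$. Extension by zero gives $C^2$ functions on $\mathbb R^5$. They are semialgebraic if $\kappa<2$, and definable in the real exponential field if $\kappa=2$. On $\Omega$,

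$$\psi_p=S-\langle b,z\rangle+\frac1p\sum_{k=1}^2\log\big(2\cosh(p\sigma z^{(k)})\big),\qquad S\triangleq U+\Lambda(pc^4)/p.\tag{16}$$

Choose $\rho\in(0,10^{-3}]$ with $|\log_\beta(1\pm\rho)^4|\le1/16$. Next choose $\varepsilon$ small, with $\varepsilon^2\le\min\{1-\alpha,1/2\}$, and finally choose $p_0$ large. Terms $o(1)$ tend to zero uniformly as $p_0\to\infty$. Constants in terms $O(\varepsilon)$ do not depend on $\varepsilon$.

From now on, $\ell$ and $w$ without an argument are evaluated at $\bar c=\bar c(p)$. We write

$$h=w/p,\qquad Y=y/\ell-1,\qquad H=p\sigma^2,\qquad g=\nabla\psi_p,\qquad e=\nabla_z\psi_p,$$

and let $G$ be the norm of the $(\theta,y,c)$-part of $g$. In both cases,

$$\log\frac{\ell(\bar c(p))}{\ell(\bar c(p+\gamma))}\asymp h.\tag{17}$$

We shall maintain the conditions

$$(\theta,Y)\in\mathcal B,\qquad|c/\bar c-1|<\rho,\qquad|\partial_cS|<\bar c^{\,9/2},\qquad\|z\|<h/\ell^2.\tag{18}$$

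They imply that $x\in\Omega$, $|\tilde Y-Y|<0.1$, and $\varepsilon^2/2\le H=O(\ell^{-4})$.

**Lemma 4.3.** Suppose that $p\ge p_0$ and that $(x,p)$ satisfies (18). Let $\lambda$ be the stepsize of Algorithm 3.1, and mark the next values by a subscript $+$. Then:

(a) Test (3) is passed.

(b) We have $\lambda H\|e\|^2\le(2-\alpha)\|g\|^2$. Every $\lambda'\in(0,1]$ with $\lambda'H\|e\|^2\le(1-\alpha)\|g\|^2$ satisfies (8). In particular, $\lambda=1$ if $\sigma=\varepsilon c^2$.

(c) With factors $A_1,A_2\asymp1$ and the derivatives of $\Phi$ taken at $(\theta,\tilde Y)$,

$$\Delta\theta=-\lambda h\,[A_1\Phi_\Theta+o(1)],\qquad\Delta y=-\lambda h\ell^{-1}[A_2\Phi_Y+o(1)],\tag{19}$$

$$e^{(k)}=[H+O(c^3)]z^{(k)}-b^{(k)},\qquad z_+^{(k)}=[1-\lambda H+O(c^3)]z^{(k)}+\lambda b^{(k)}.\tag{20}$$

(d) The step of $(\theta,Y)$ is admissible, with speed $\asymp h$. The pair $(x_+,p_+)$ satisfies (18), and $G_+=(1+o(1))G+o(h)$.

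**Proof.** By (15) and (18), the $(\theta,y,c)$-gradient of $\psi_p-S$ is

$$O\big(c^7\|z\|+p\sigma\|z\|^2\|\nabla\sigma\|\big)=O(c^7\ell^{-8})=o(h).\tag{21}$$

This gives (19) and $G=O(h/\ell)$. Next, $e^{(k)}=\sigma\tanh(p\sigma z^{(k)})-b^{(k)}$ and $(p\sigma\|z\|)^2=O(c^4\ell^{-8})$, which gives (20). Thus, (c) holds and $\|g\|=O(h\ell^{-6})$. By the choice of $a$, this is $o(p^{-\kappa/2})$, proving (a).

The segment from $x$ to $x-g$ has length $O(c^4\ell^{-6})$, and $\|z\|=O(c^4\ell^{-6})$ along it. On this segment, (15)–(16) show that the $zz$-block of the Hessian is $HI+O(c^3\ell^{-10})$, with $H$ evaluated at $x$. The mixed block is $O(c^3\ell^{-10})$, and the remaining block is $O(c^2)$. Hence, for $\lambda'\in(0,1]$,

$$\psi_p(x-\lambda'g)-\psi_p(x)=-\lambda'\|g\|^2+\tfrac12\lambda'^2\big[H\|e\|^2+O(c^2)\|g\|^2\big].$$

Since $H\le\varepsilon^2$ when $\sigma=\varepsilon c^2$, this proves (b). It also follows that $\lambda H\ge\min\{\varepsilon^2/2,\beta(1-\alpha)\}$, and so $\lambda\ge\mathrm{const}\cdot\ell^4$.

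By (17), $\Delta Y=A_3h+\Delta y/\ell_+$ with $A_3\asymp1$. Lemma 4.1 and (19) show that the step of $(\theta,Y)$ is guided. If $\theta\le0$ or $Y\ge11$, then $\sigma=\varepsilon c^2$ and $\lambda=1$, so the step is free. It is therefore admissible and ends in $\mathcal B$.

To bound $z_+$, fix a large constant $C_1$. If $\|e\|\ge C_1h/\ell$, then (b) gives $\lambda H\le2-\alpha/2$. By (20), $\|z_+\|\le(1-\eta_0)\|z\|+O(c^8)$ for a constant $\eta_0>0$. If $\|e\|<C_1h/\ell$, then (20) gives $\|z\|=O(h/\ell)$, and hence $\|z_+\|\le\|z\|+\|e\|=O(h/\ell)$. In either case, $\|z_+\|<h_+/\ell_+^2$.

Let $d=\partial_cS$ and $u=pc^4$. Along the step,

$$S_{cc}=c^2[16u\Lambda''(u)+12\Lambda'(u)+O(\varepsilon)]\in[5c^2,8c^2],$$

while $S_{c\theta},S_{cy}=O(c^3/\ell)$ and $S_{cp}=O(c^7)$. Using (19) and (21), we obtain

$$|d_+|\le(1-\lambda c^2)|d|+O(c^7\ell^{-2}).$$

The quantity $\lambda c^2\bar c^{\,9/2}\ge\mathrm{const}\cdot\ell^4c^{13/2}$ dominates both this error term and the decrease $O(c^{17/2})$ of $\bar c^{\,9/2}$. So $|d_+|<\bar c_+^{\,9/2}$. Since $d_+=c_+^3[4\Lambda'(u_+)+O(\varepsilon)]$, we get $|u_+-u_*|\le O(\varepsilon)+o(1)$. For small $\varepsilon$, this gives $|c_+/\bar c_+-1|<\rho$.

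Finally, $\nabla S$ changes by $O(c^2G+c^7)$ in one iteration. Together with (21) at both points, this gives the formula for $G_+$. □

**Lemma 4.4.** Consider a run satisfying (18), and an index $i_0$ with $\theta_{i_0-1}\le0<\theta_{i_0}$ and $Y_{i_0}\le3$. Then some later iterate has $\theta>0$ and $8\le Y\le8.01$.

**Proof.** While $Y<8$, the zone $Z_\rightarrow$ keeps $\theta$ positive. It therefore suffices to derive a contradiction from the assumption that $Y_i<8$ for all $i\ge i_0$.

*Part 1: Both stations are crossed.* At $i_0$, we have $t=o(1)$. While $t\le5$, the point $(\theta,Y)$ lies in $Z_\rightarrow$, and (19) gives

$$G\ge\mathrm{const}\cdot h,\qquad\Delta t\asymp\lambda h\ell^{-3},\qquad|\Delta\log y|=O(\ell\,\Delta t).\tag{22}$$

Hence, $y=(1+o(1))y_*$ throughout this period, where $y_*=y_{i_0}$. Since $1\le y/\ell\le9$, we have $y_*/10\le\ell\le y_*$. As $\ell\to0$ along the run, the period is finite, and $t$ crosses both stations. By (17), the sum of $h$ over the period satisfies

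$$\sum h_i=O(1).\tag{23}$$

*Part 2: Choice of a station.* In station $j$,

$$H=(1+o(1))(c/\bar c)^4H_j,\qquad H_j\triangleq\varepsilon^2u_*\beta^{j/2}y_*^{-4}\asymp\ell^{-4}.$$

The numbers $\log_\beta H_1$ and $\log_\beta H_2$ differ by $1/2$. So one of them is at distance at least $1/4$ from the integers. Fix this $j$ and write $s=s_j$. By the choice of $\rho$, throughout this station,

$$|1-\lambda H|\ge\eta\triangleq1-\beta^{1/8},\qquad\text{for all }\lambda\in\{1,\beta,\beta^2,\dots\}.\tag{24}$$

We show that this station is not crossed.

*Part 3: On arrival, $z$ is negligible.* Start from the first index after $i_0$ at which $s\ge-c^{1/8}$. There, $s=-(1+o(1))c^{1/8}$. Let $c_*$ and $\Delta_*$ be the values of $c$ and $h\ell^{-3}$ at this index. If the stepsizes equal one, then $s$ becomes positive within $O(c_*^{1/8}/\Delta_*)=o(p)$ steps, by (22). Over that many steps, $c\asymp c_*$ and $\Delta s\asymp\Delta_*$.

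While $s\le-2c_*^{1/4}$, we have $\sigma=\varepsilon c^2$, $b=0$, and $\lambda=1$. There are $\asymp c_*^{1/8}/\Delta_*$ such steps. By (20), each multiplies $\|z\|$ by at most $1-\varepsilon^2/4$.

Only $O(c_*^{1/4}/\Delta_*)$ further unit steps are needed to reach $s>0$. They have $b=0$, and each multiplies $\|z\|$ by $O(\ell^{-4})$. Since $c_*^{1/4}\log(1/\ell)=o(c_*^{1/8})$, we have

$$\|z\|\le\exp(-1/c_*)\tag{25}$$

during these steps and at their end. In turn, (25), (22), and Lemma 4.3(b) imply $\lambda=1$. By induction, all these steps are unit steps, and (25) holds at the first iterate with $s>0$.

*Part 4: The vector $b$ excites $z$.* Count the iterations from this iterate by $m=0,1,\dots$, and let $\phi=s/\Delta_*$ at $m=0$. Put $\zeta_m^{(k)}=z_m^{(k)}/(c_*^8\Delta_*^{k+2})$. As long as the stepsizes equal one and $m=O(\log p)$, (20) reads

$$\zeta_{m+1}^{(k)}=-M_m^{(k)}\zeta_m^{(k)}+F_m^{(k)},$$

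where

$$M_m^{(k)}\asymp\ell^{-4},\qquad F_0^{(k)}\asymp\phi^{k+2},\qquad F_1^{(k)}\asymp1,\qquad F_m^{(k)}=O((m+1)^4).$$

The first two stepsizes equal one, because $\|e\|=O(c^8\ell^{-4})$ there. By (25),

$$\zeta_2^{(k)}=F_1^{(k)}-M_1^{(k)}F_0^{(k)}+o(1).$$

If $M_1^{(2)}F_0^{(2)}\le F_1^{(2)}/2$, then $|\zeta_2^{(2)}|$ exceeds a positive constant. Otherwise, $\phi\ge\mathrm{const}\cdot\ell$, so that $M_1^{(1)}F_0^{(1)}\ge\mathrm{const}/\ell$ and $|\zeta_2^{(1)}|\ge1$.

In either case, one component exceeds a positive constant in modulus. Since $F_m^{(k)}=O(2^m)$ and $M_m^{(k)}$ is large, this component at least doubles in modulus at every further unit step. Now $c_*^8\Delta_*^4\ge p^{-7}$ and $\|z\|<1$. So a stepsize less than one occurs within $O(\log p)$ iterations. At that iterate, $H\|e\|^2>(1-\alpha)G^2$. By (20) and (22),

$$R\triangleq H\|z\|/G\ge\ell^3.$$

*Part 5: The steps remain short.* Suppose that $R\ge\ell^3$ and that the current and next iterates lie in the station. Then $\|b\|=o(\|z\|)$ and $\|e\|=(1+o(1))RG$. Both $H$ and $G$ change by a factor $1+o(1)$ in one step. By (20) and (24),

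$$R_+\ge\tfrac12|1-\lambda H|\,R\ge\tfrac12\eta R.$$

By Lemma 4.3(b), either $\lambda=1$ or $\lambda H\ge\beta(1-\alpha)/(2R^2)$. Hence, there is a constant $R_0>0$ such that $R\le R_0$ implies $\lambda H\ge5$, and thus $R_+\ge2R$.

After $O(\log(1/\ell))$ further steps, we therefore have $R\ge\eta R_0/2$ for as long as the iterate stays in the station. Lemma 4.3(b) then gives $\lambda=O(1/H)=O(\ell^4)$.

The first $O(\log p)$ steps in the station increase $s$ by $O(\Delta_*\log p)=o(1)$. By (22)–(23), all later steps increase it by $O(\sum\ell_ih_i)=o(1)$. Thus, $s$ never reaches $1/2$, contradicting Part 1. □

**Theorem 4.1.** Fix any parameters of the PRW algorithm with $\liminf_{p\to\infty}p^2\tau(p)>0$. There are eight $C^2$ functions on $\mathbb R^5$, definable in the real exponential field, and a nonempty open set of initial points with the following property. Every run from this set is bounded, and its accumulation points contain a segment of length $3/2$. If $\liminf_{p\to\infty}p^\kappa\tau(p)>0$ for some $\kappa<2$, the functions can be taken semialgebraic.

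**Proof.** Consider first Algorithm 3.1 with $p_0$ large. The points that satisfy (18), with $0<\theta<1$ and $8<Y<11$, form an open set. It is nonempty: take $z=0$, and note that $\partial_cS$ changes sign as $c$ runs through $((1-\rho)\bar c,(1+\rho)\bar c)$.

By Lemma 4.3, a run from this set satisfies (18) forever, and $p_i=p_0+i\gamma$. Thus, $\sum_ih_i=\infty$, and Lemmas 4.2 and 4.4 apply alternately without end. So $\theta_i>0$ infinitely often, and $\theta_i<-3/2$ infinitely often. Since $(y_i,c_i,z_i)\to0$ and $\theta_{i+1}-\theta_i\to0$, every point of $[-3/2,0]\times\{0\}$ is an accumulation point.

Lemma 6.1, with $\gamma=\hat p+2$, transfers the result to the PRW algorithm with its prescribed initial precision. □

### 4.3. Tight Tolerances

When the tolerance is small, a single increase of $p$ can provide the lift.

**Theorem 4.2.** Fix any parameters of the PRW algorithm.

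(i) If $\tau(p)=O(p^{-4})$, there are two $C^2$ semialgebraic functions on $\mathbb R^3$ and a nonempty open set of initial points from which the runs are bounded and have infinite length.

(ii) If $\tau(p)=O(p^{-6})$, the functions can be chosen so that these runs do not converge.

(iii) There is an absolute constant $\kappa_0$ such that, if $\tau(p)=O(p^{-\kappa_0})$, then (ii) holds with two polynomials for Algorithm 3.1, with any $\gamma>0$ and all sufficiently large $p_0$.

**Proof.** By Lemma 6.1, it suffices to consider Algorithm 3.1 with $p_0$ large. Let $b_0=\gamma/(30u_*)$ and $x=(\theta,y,c)$. For $c>0$, define

$$f^\pm(x)=c^4(\pm1-1/2)+\varepsilon c^{4r}\,\Phi\Big(\frac\theta{\nu c^{4m}},\ \frac{y-c}{b_0c^5}\Big).\tag{26}$$

We choose $\varepsilon$ small, then $\nu$ small, and then $p_0$ large.

Take $(r,m)=(3,1)$ in (i) and $(r,m)=(3,0)$ in (ii). In these cases, multiply $\Phi$ by a compactly supported $C^2$ semialgebraic cutoff equal to one on $[-30,30]^2$, and set the last term of (26) to zero for $c\le0$. Each differentiation costs at most $O(c^{-5})$, so the functions are $C^2$.

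In (iii), take $m=0$ and an integer $r\ge3$ with $4r\ge5\deg\Phi$. Then (26) is a polynomial, and we put $\kappa_0=2r$. In all three cases, $\tau(p)=O(p^{-2(r-m)})$.

Let

$$A=\nu\bar c^{\,4m},\quad L=b_0\bar c^{\,5},\quad E=\varepsilon\bar c^{\,4r},\qquad\Theta=\frac\theta A,\quad Y=\frac{y-\bar c}L,\quad D=\frac{c-\bar c}L.$$

Then $L/A=o(1)$ and $E/L^2=O(\varepsilon\bar c^{\,2})$. Suppose that $|D|\le9$ and that $(\Theta,Y)$ is within distance one of $\mathcal B$. The argument of $\Phi$ in (26) is then $(\Theta,Y-D)+o(1)$, and the Hessian of $\psi_p$ is $O(\bar c^{\,2})$. Hence, from points with $(\Theta,Y)\in\mathcal B$ and $|D|\le8$, the stepsize is one. At fixed $p$,

$$\begin{gathered}\Delta\Theta=-\frac E{A^2}[\Phi_\Theta+o(1)],\qquad\Delta Y=-\frac E{L^2}[\Phi_Y+o(1)],\\\Delta D=-\bar c^{\,2}\big[(12u_*+o(1))D+O(\varepsilon)\big].\end{gathered}\tag{27}$$

We show that the open conditions

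$$1/2<\Theta<5/2,\qquad8.25<Y<9.75,\qquad7<D<8\tag{28}$$

are passed on from the start of one precision level to the start of the next.

While $D>0.1$, (27) gives $\Delta D\le-\bar c^{\,2}/2$. The gradient norm is then at least $\bar c^{\,2}L/2\asymp p^{-7/4}$, so (3) fails. This lasts $O(\bar c^{-2})$ steps, during which $\Theta$ and $Y$ change by $O(\varepsilon)<1/4$.

Afterward, (27) preserves $|D|\le0.1$. By Lemma 4.1, all further steps of $(\Theta,Y)$ at this precision are free, with speed $E/(2A^2)$. In each of the four zones,

$$\|\nabla\psi_p\|\ge\frac E{2A}=\frac\varepsilon{2\nu}\Big(\frac{u_*}p\Big)^{r-m}>\sqrt{\tau(p)},$$

provided that $\nu$ is small. Apply Lemma 4.2 to the sequence generated with $p$ held fixed. It shows that, before (3) can hold, $\Theta$ travels from a positive value to below $-3/2$, and $Y$ falls to at most $3$. The inequality $Y\le3$ then persists.

The test is eventually passed, since the iterates are bounded and each failure lowers $\psi_p$ by at least $\alpha\tau(p)$. At that moment, $(\Theta,Y)$ lies in no zone and $Y\le3$. Hence, $(\Theta,Y)\in(1,2)^2$. The last step changes the scaled variables by $o(1)$. Since

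$$\bar c(p)-\bar c(p+\gamma)=(7.5+o(1))L,$$

raising the precision adds $7.5+o(1)$ to both $Y$ and $D$, and changes $\Theta$ by $o(1)$. This restores (28).

The run is therefore bounded, and $\theta$ travels at least $3A/2$ at every precision level. If $m=1$, then $A=\nu u_*/p$, which is not summable along $p_0+k\gamma$. If $m=0$, then $A=\nu$, and $\theta_i$ does not converge. □

Combining Theorems 3.1, 4.1, and 4.2(i), we obtain the classification.

**Corollary 4.1.** Let $\tau(p)=\tau_0p^{-\kappa}$, and fix the other parameters of the PRW algorithm. All bounded runs on all problems satisfying Assumption 2.1 have finite length if and only if $2<\kappa<4$.

## 5. Concluding Remarks

We have shown that the accumulation point theorem for the PRW algorithm cannot be strengthened to convergence on definable problems for either of the tolerances used in Ref. 1. It can be strengthened after a small change: one may use $\tau(p)=\tau_0p^{-3}$, or keep $\tau(p)=100/p^2$ and omit the step whenever the precision is raised.

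The two ends of the range $2<\kappa<4$ have different causes. The lower end is the summability of $\sqrt{\tau(p)}$, which bounds the steps taken when the test is passed. The upper end is the summability of $p^{-3}/\sqrt{\tau(p)}$, which measures the travel that one increase of the precision can generate.

The examples are nonconvex, degenerate, and asymptotic, and all their accumulation points are stationary. They limit what can be proved, and do not describe typical performance. We have not determined whether convergence, as opposed to finite length, can fail for $4\le\kappa<6$, or whether the example for $\kappa=2$ can be made semialgebraic. Nor have we treated the Newton variant of Ref. 1.

## 6. Appendix: Start-Up Phase

**Lemma 6.1.** Fix the parameters of the PRW algorithm, including its initial precision $p_0$. Let $\gamma=\hat p+2$ and $P=(K+1)\gamma$, where $K\ge1$ is an integer. Let $f^1,\dots,f^q$ be $C^2$, with $q\ge2$. Let $c$ be a coordinate of $x$, and let $\mathcal O$ be a nonempty open subset of $\{c>0\}$.

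One can add to the $f^j$ semialgebraic $C^2$ functions supported in $\{c<0\}$ so that, from a nonempty open set of initial points, the algorithm enters its final stage with increment $\gamma$ and reaches $\mathcal O$ at precision $P$.

**Proof.** By adding affine functions multiplied by cutoffs with disjoint supports, we can prescribe the values and gradients of the $f^j$ at finitely many distinct points $x_0,\dots,x_K$ of $\{c<0\}$.

Fix a vector $v$ with $\|v\|^2>\epsilon_b(p_0)$. At $x_0$, prescribe

$$f^1=M_0,\quad\nabla f^1=v,\qquad f^j=M_0-d,\quad\nabla f^j=-v/(q-1)\quad(j\ge2).$$

Then

$$\nabla\psi_p(x_0)=\frac{1-\exp(-pd)}{1+(q-1)\exp(-pd)}\,v.$$

For small $d>0$, the squared norm of this vector is less than $\tau(p_0)$ for all $p\le\max\{p_0,\hat p\}$. It exceeds $\epsilon_b(p_0)$ for large $p$. Thus, (3) holds at $x_0$, a value $p^*$ exists, and every such value exceeds $\hat p$. The algorithm switches at once, with increment $\gamma$ and $p_1=2\gamma$.

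Let $g_0=\nabla\psi_{p_0}(x_0)$. For $1\le i<K$, let $g_i$ be a positive multiple of $v$ with $\|g_i\|^2<\tau((i+1)\gamma)$. Choose $x_{K+1}\in\mathcal O$. Then choose $x_K$ so far inside $\{c<0\}$ that $g_K=x_K-x_{K+1}$ satisfies $\|g_K\|^2>\tau(P)$, and that the distinct points $x_i=x_{i+1}+g_i$, $i<K$, also lie in $\{c<0\}$.

At $x_i$, $1\le i\le K$, give all the $f^j$ the gradient $g_i$ and a common value $M_i$. Choose $M_K,M_{K-1},\dots,M_0$, in this order, so large that (8) holds strictly with $\lambda=1$.

The run from $x_0$ then follows these points. It passes (3) for $i<K$, fails it for $i=K$, and reaches $x_{K+1}$ at precision $P$. All the inequalities are strict, so the same conclusion holds for initial points near $x_0$. □
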